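# Worst-Case Optimal Local Toll Lane Policies for Autonomous and High-Occupancy Vehicles on Networks with Free Lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

Toll lanes price only part of a road, since every commuter can still take a free lane. We determine the efficiency that such lanes can guarantee on arbitrary networks shared by vehicles whose mobility degrees (commuters carried per unit of road space) differ by a factor of at most $k$. The model is static and nonatomic, with a common value of time and with $q\ge1$ toll lanes and $g\ge1$ free lanes, all identical, on each link. Mobility degrees may vary across links, and commuters may choose their vehicle class.

We construct a tiered toll policy for any family of continuous, strictly increasing, unbounded congestion functions with arbitrary free-flow times. Among policies that use only a link's own data and each vehicle's mobility degree, it has exactly the smallest worst-case ratio of equilibrium cost (delay plus tolls) to optimal delay.

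For BPR delays with exponent $\beta$, we give this ratio in closed form. For fixed $q,g,\beta$ its order is $k^{\beta/(q(\beta+1)+1)}$, so one toll lane lowers the price of anarchy from order $k^\beta$ to order $k^{\beta/(\beta+2)}$. No nonnegative tolls improve this order, even if they use full knowledge of the network and only delay is counted. With BPR delays we also find the optimal order in two further settings: fixed classes with link-independent mobility degrees, and one toll lane with a bounded fraction of toll violators.

## 1 Introduction

Autonomous vehicles save road space through short headways, and high-occupancy vehicles save it through shared rides. Li, Brown and Horowitz [1] combined the two effects in one number, the *mobility degree*. They studied a freeway segment with a toll lane and a free lane, and showed how to select its best equilibrium by charging less to classes of higher mobility degree. Their analysis covers one segment with known demand. On a network, a toll also changes which routes commuters take and whether they carpool, and the operator of one road rarely knows these alternatives.

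The stakes on a network are high. Lazar, Coogan and Pedarsani [2] considered two vehicle types whose use of road space differs by a factor of $k$. With BPR delays of exponent $\beta$, the price of anarchy has order $k^\beta$. Differentiated tolls restore optimality when the asymmetry is the same on all links [3] or when delays are affine [4], but they price entire roads and are computed from a global optimum. Marginal-cost tolls need only local data, yet they can lose a factor of $k/(2\sqrt k-1)$ even with affine delays [4].

Pricing next to a free alternative is a classical second-best problem, usually studied on two parallel routes [5, 6]. Recently, Li, Skopalik and Uetz [7] showed that optional priority service can be optimal on general networks. They assume identical vehicles and linear delays, and their priority service is a position in a queue rather than a lane of fixed capacity. To our knowledge, the best guarantee that physical toll lanes can offer to mixed traffic on a network has not been determined.

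This study determines it in a model with identical lanes and a common value of time. The contributions are the following.

- **An exactly optimal local policy.** For any admissible family of congestion functions, tiered tolls minimize the worst-case ratio of delay plus tolls to optimal delay among all local policies (Theorems 1 and 2).
- **The value of each toll lane.** For BPR delays, the optimal ratio has a closed form, of order $k^{\beta/(q(\beta+1)+1)}$ for fixed $q,g,\beta$ (Theorem 3). Fully informed tolls cannot improve this order, even for delay alone (Theorem 4).
- **The case where tolls are unnecessary.** For BPR delays, fixed classes and link-independent mobility degrees, the optimal order is $k^{\beta/((\beta+1)(q+1))}$. Toll-free access thresholds attain it (Theorem 5).
- **Order-optimal resilience.** For BPR delays and one toll lane, suppose that at most a fraction $\alpha$ of each population rides the toll lane without paying. The optimal order is $(k^{1/(\beta+2)}+\alpha k)^\beta$, and a feedback toll attains it without knowing $\alpha$ (Theorem 6).

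Several ideas come from earlier work. Local tolls are studied in [8, 9], and the cost of tolls to users in [10]. Local service rules play a similar role in machine scheduling [11]. Our upper bounds use the variational inequality method of [12], with an extra parameter as in [13]. Matching such bounds with cyclic instances follows the approach of [14]. The main new ingredients are the tier construction and a proof that no assignment of tolls does better on its critical traffic compositions (Lemma 3).

Section 2 sets up the model. Section 3 constructs the policy, and Section 4 proves its optimality. Section 5 treats design problems with BPR delays, Section 6 treats violations, and Section 7 concludes.

## 2 The Toll Lane Network Model

Consider a directed network in which every link has $L=q+g$ identical lanes, with $q,g\ge1$. Lanes $1,\dots,q$ are toll lanes, and the $g$ free lanes form one group with index $q+1$. Group $j$ has width $c_j$, where $c_j=1$ for $j\le q$ and $c_{q+1}=g$.

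A lane of link $e$ with effective flow $\phi$ has delay $t_e+\ell_e(\phi)$. The free-flow time $t_e\ge0$ is arbitrary. Either $\ell_e\equiv0$, and the link is *uncongested*, or $\ell_e$ belongs to a given nonempty family $\mathcal L$. Every $\ell\in\mathcal L$ is continuous, strictly increasing and unbounded on $[0,\infty)$, with $\ell(0)=0$.

**Definition 1 (Footprint).** The mobility degree of a vehicle class is its commuter flow divided by its effective flow [1]. Its *footprint* $a$ is the reciprocal. We choose units so that all footprints lie in $[1,k]$. The footprint of a class may depend on the link, as in [2].

There are finitely many commuter populations. Population $i$ has demand $d_i$ and finitely many *options*, each consisting of a route and a vehicle class. A fixed inconvenience, such as a carpool detour, is an uncongested link of the route.

A flow assigns commuters to options and, on each link, to lane groups. Let $f_{e,j}(a)$ be the commuter flow with footprint $a$ in group $j$ of link $e$. The *composition* of the link and the *load* of the group are

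$$m_e(a)=\sum_j f_{e,j}(a),\qquad \phi_{e,j}=\frac1{c_j}\sum_a a\,f_{e,j}(a).$$

A commuter with footprint $a$ pays $\tau_{e,j}(a)\in[0,\infty]$ in group $j$, measured in units of time. An infinite toll is a ban. The free lanes always have $\tau_{e,q+1}\equiv0$. Define

$$C_e(a)=\min_j\{\ell_e(\phi_{e,j})+\tau_{e,j}(a)\}.\tag{1}$$

**Definition 2 (Equilibrium).** Link $e$ is at a *lane equilibrium* if $f_{e,j}(a)>0$ only when $j$ attains the minimum in (1). A flow is an *equilibrium* if all links are at lane equilibria and each population uses only options that minimize the sum of $t_e+C_e(a)$ along the route. Here $a$ is the footprint of the option's class on $e$.

The total commuter delay and, at an equilibrium, the total cost are

$$J=\sum_{e,j,a}f_{e,j}(a)\big(t_e+\ell_e(\phi_{e,j})\big),\qquad S=\sum_{e,a}m_e(a)\big(t_e+C_e(a)\big).$$

The difference $S-J\ge0$ is the toll revenue. Let $f^*$ be a flow of minimum delay $J^*$. This benchmark optimizes routes, vehicle classes and lanes together.

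**Definition 3 (Local policy).** For given $k,q,g$, a *local policy* sets the functions $\tau_{e,1},\dots,\tau_{e,q}$ on $[1,k]$ as an arbitrary function of $(t_e,\ell_e,m_e)$. Its price of anarchy $\mathrm{PoA}_S$ is the least $P\in[1,\infty]$ such that $S\le PJ^*$ at every equilibrium of every network. We define $\mathrm{PoA}_J\le\mathrm{PoA}_S$ in the same way, with $J$ in place of $S$.

**Remark 1 (Three kinds of networks).** A network is *rigid* if each population has one class and footprints do not depend on the link. We distinguish two departures from rigidity.

- In *type V*, footprints do not depend on the link, but a population's options may use different classes.
- In *type H*, each population has one class and may take any path to its destination, but footprints depend on the link.

The lower bounds of Theorems 2–4 hold within each of these two types.

We omit the index $e$ when discussing a single link.

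**Lemma 1 (Lane equilibria).** *Let $\ell\in\mathcal L$. For any composition and tolls, a lane equilibrium exists. Its loads and its costs $C(a)$ are unique, and $\phi_j\le\phi_{q+1}$ for all $j$.*

*Proof.* Over lane flows with the given composition that avoid infinite tolls, minimize

$$\sum_jc_j\int_0^{\phi_j}\ell(u)\,du+\sum_{j,a}a\,\tau_j(a)f_j(a).$$

The derivative in $f_j(a)$ is $a(\ell(\phi_j)+\tau_j(a))$, so the minimizers of this convex function are exactly the lane equilibria. Strict convexity in the loads gives uniqueness. If $\phi_j>0$, some footprint $a$ uses group $j$, and then $\ell(\phi_j)\le C(a)\le\ell(\phi_{q+1})$. ∎

## 3 Tiered Tolls and Their Equilibrium Properties

This section constructs the policy, shows that equilibria exist, and bounds their cost.

Fix $\lambda\ge1$ and $\ell\in\mathcal L$. For $y\ge0$, let

$$H(y)=\inf_{u>0}\Big\{\lambda\ell(u)+\frac yu\Big\}.\tag{2}$$

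A commuter with footprint $a$ who rides at load $u$ occupies a share $a/u$ of a lane. If lanes were rented at price $y$, her smallest possible sum of weighted delay and rent would be $H(ya)$.

The function $H$ is concave and nondecreasing, with $H(0)=0$. It satisfies

$$\min\{\ell(\sqrt y),\sqrt y\}\le H(y)\le\lambda\ell(\sqrt y)+\sqrt y.$$

It is therefore continuous, unbounded and strictly increasing, and $H(y)/y$ is nonincreasing. For $y>0$ the infimum in (2) is attained. Put $\psi=\ell^{-1}\circ H$.

**Definition 4 (Tiers).** A *tier vector* $z$ consists of a price $y>0$ and thresholds $1=b_0\le b_1\le\dots\le b_q\le b_{q+1}=k$. Its loads and cost schedule are

$$\phi_j=\psi(yb_{j-1})\quad(1\le j\le q+1),\qquad C_z(a)=H\big(y\min\{a,b_q\}\big).$$

For a composition $m$, let $F(a)=\sum_{a'\le a}a'm(a')$ and $F(a-)=\sum_{a'<a}a'm(a')$. We say that $z$ *fits* $m$ if

$$F(b_j-)\le\phi_1+\dots+\phi_j\le F(b_j)\quad(1\le j\le q),\qquad \sum_{j=1}^{q+1}c_j\phi_j=F(k).\tag{3}$$

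The *tiered policy* takes the tier vector that fits the current composition and charges

$$\tau_j(a)=\max\{0,\;H(ya)-H(yb_{j-1})\},\qquad 1\le j\le q.\tag{4}$$

On empty or uncongested links it charges nothing, and we set $y=0$ and $H(0)=0$ there.

As in [1], the highest mobility degree rides free, and tolls rise as the mobility degree falls.

**Proposition 1 (Existence and structure).** *Exactly one tier vector $z$ fits each nonzero composition. Under the tolls (4), every lane equilibrium has the loads of $z$ and the costs $C=C_z$. In one such lane equilibrium, each group $j$ carries only footprints in $[b_{j-1},b_j]$. Every network has an equilibrium under the tiered policy.*

*Proof.* For $\sigma\in[0,F(k)]$, let $Q(\sigma)=\{a\in[1,k]:F(a-)\le\sigma\le F(a)\}$. This is a nonempty interval. The map $Q$ has a closed graph, because $F(\cdot-)$ is lower semicontinuous and $F$ is upper semicontinuous. Moreover,

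$$\sigma<\sigma',\quad a\in Q(\sigma),\quad a'\in Q(\sigma')\quad\Longrightarrow\quad a\le a',\tag{5}$$

since $a>a'$ would give $\sigma\ge F(a-)\ge F(a')\ge\sigma'$.

*Existence of $z$.* For any $(b_1,\dots,b_q)\in[1,k]^q$, the last equation in (3) determines $y>0$ uniquely and continuously. Kakutani's theorem gives a point with $b_j\in Q(\phi_1+\dots+\phi_j)$ for all $j\le q$. Its thresholds are ordered by (5).

*Uniqueness of $z$.* The loads determine the tier vector. Suppose that two fitting vectors have loads that first differ at index $i$, with $\phi_i<\phi_i'$. Then $y\le y'$. Whenever $\phi_1+\dots+\phi_j<\phi'_1+\dots+\phi'_j$ with $j\le q$, (5) gives $b_j\le b_j'$, and hence $\phi_{j+1}\le\phi_{j+1}'$. By induction, $\phi_j\le\phi_j'$ for all $j$. Since the inequality is strict at $i$, this contradicts the last equation in (3).

*Lane equilibria.* Fill the groups in order, up to the loads $\phi_j$, taking footprints in increasing order. By (3), group $j$ receives only footprints in $[b_{j-1},b_j]$. Footprint $a$ has cost $H(y\max\{a,b_{j-1}\})$ on toll lane $j$ and $H(yb_q)$ on the free lanes. The minimum is $C_z(a)$, and each commuter attains it in her assigned group. By Lemma 1, all lane equilibria have these loads and costs.

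*Network equilibria.* Let $m^n\to m$ be compositions on a fixed finite set of footprints. The prices $y^n$ are bounded, because $L\psi(y^n)\le F^n(k)$. If $m=0$, the prices and costs tend to zero. Otherwise, $F^n\to F$ uniformly, so by semicontinuity every limit point of the tier vectors satisfies (3). By uniqueness, the tier vectors converge to the one that fits $m$. Option costs are thus continuous in the option flows, and Kakutani's theorem applied to best responses gives an equilibrium. ∎

The guarantee of the policy is expressed through

$$\eta(\ell,\lambda,z)=\frac1{Ly}\sum_{j=1}^{q+1}c_j\phi_j\frac{C_z(b_j)}{b_j},\qquad B(\lambda)=\sup_{\ell\in\mathcal L,\;z}\frac1{\eta(\ell,\lambda,z)},\tag{6}$$

and

$$\rho=\inf\Big\{\frac{\lambda}{1-B(\lambda)}:\ \lambda\ge1,\ B(\lambda)<1\Big\},$$

where $\inf\emptyset=\infty$. Since $H$ is concave in $\lambda>0$, $\eta$ is continuous in $\lambda$, and $B$ is lower semicontinuous. The ratio being minimized is at least $\lambda$, so a finite $\rho$ is attained.

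**Lemma 2 (Comparison with the optimum).** *For any prices $y_e\ge0$ that vanish on uncongested links,*

$$\sum_{e,j,a}f^*_{e,j}(a)\big(t_e+H_e(y_ea)\big)\le\lambda J^*+L\sum_ey_e.$$

*Proof.* On a group used by $f^*$, take $u=\phi^*_{e,j}$ in (2). This gives $H_e(y_ea)\le\lambda\ell_e(\phi^*_{e,j})+y_ea/\phi^*_{e,j}$. Multiply by $f^*_{e,j}(a)$ and sum, using $\sum_aaf^*_{e,j}(a)=c_j\phi^*_{e,j}$ and $\lambda\ge1$. ∎

**Theorem 1 (Guarantee of the tiered policy).** *If $B(\lambda)<1$, the tiered policy with parameter $\lambda$ has $\mathrm{PoA}_S\le\lambda/(1-B(\lambda))$.*

*Proof.* Consider an equilibrium. No option is cheaper than the ones in use, and $C_e(a)\le H_e(y_ea)$. Lemma 2 therefore gives $S\le\lambda J^*+L\sum_ey_e$.

Now take a link with $y>0$, and split its composition by the ordered lane equilibrium of Proposition 1. The ratio $C_z(a)/a$ is nonincreasing, and group $j$ carries footprints at most $b_j$. Hence

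$$\sum_am(a)C_z(a)=\sum_{j,a}af_j(a)\frac{C_z(a)}a\ \ge\ \sum_jc_j\phi_j\frac{C_z(b_j)}{b_j}\ \ge\ \frac{Ly}{B(\lambda)}.$$

Summing over links gives $L\sum_ey_e\le B(\lambda)S$, and the bound follows. ∎

## 4 Optimality among Local Policies

We now show that no local policy has a better guarantee, however it combines tolls and bans. We first find compositions that are hard for every policy, and then build networks from them.

Fix a local policy. A *test* consists of a link with $t=0$ and $\ell\in\mathcal L$, a nonzero composition $m$, a footprint $a^*$ with $C(a^*)>0$, and a load $u>0$. Here $C$ is the lane equilibrium cost that the policy produces at $m$. The test has the triple

$$s=\sum_am(a)C(a),\qquad v=\frac{Lu}{a^*}C(a^*),\qquad x=\frac{Lu}{a^*}\ell(u).$$

Thus $s>0$ is the cost borne by the current traffic. The other two numbers concern alternative traffic of footprint $a^*$ that would fill every lane to load $u$. That traffic is quoted the cost $v$, and it would have delay $x$ if it had the link to itself.

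**Lemma 3 (Critical compositions).** *For every local policy and all $\ell\in\mathcal L$, $\lambda\ge1$ and tier vectors $z$, some test satisfies $v-\lambda x\ge s/\eta(\ell,\lambda,z)$.*

*Proof.* Let $m$ place effective flow $c_j\phi_j$ at footprint $b_j$ for $j=1,\dots,q+1$, adding the flows when thresholds coincide. Let $\hat\phi_j$ and $C$ be the loads and costs produced by the policy. By Lemma 1, we may relabel the toll lanes so that $\hat\phi_1\le\dots\le\hat\phi_{q+1}$. Let $Y\ge0$ be the least number such that

$$C(b_j)\le H(Yb_j)\qquad(0\le j\le q).\tag{7}$$

*Step 1: $Y\ge y$.* Suppose that $Y<y$. We show by induction that $\hat\phi_j<\phi_j$ for every $j$. First,

$$\ell(\hat\phi_1)\le C(b_0)<H(y)=\ell(\phi_1).$$

Next, suppose that $\hat\phi_i<\phi_i$ for all $i\le j$, where $j\le q$. The footprints $b_1,\dots,b_j$ have effective flow at least $\phi_1+\dots+\phi_j$, which exceeds what the first $j$ lanes carry. So some $b_i$ with $i\le j$ uses a later group, and

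$$\ell(\hat\phi_{j+1})\le C(b_i)\le H(Yb_i)<H(yb_j)=\ell(\phi_{j+1}).$$

This completes the induction and contradicts $\sum_jc_j\hat\phi_j=\sum_jc_j\phi_j$.

*Step 2: $C(b_{q+1})\le H(Yb_q)$.* The free lanes are open to all, so $C(b_{q+1})\le\ell(\hat\phi_{q+1})$. If they carry some $b_i$ with $1\le i\le q$, then $\ell(\hat\phi_{q+1})=C(b_i)\le H(Yb_q)$. Otherwise they carry effective flow at most $g\phi_{q+1}$. In that case $\ell(\hat\phi_{q+1})\le H(yb_q)\le H(Yb_q)$ by Step 1.

*Step 3: the test.* Concavity of $H$ and $Y\ge y$ give $H(Yb)\le(Y/y)H(yb)$. With (7) and Step 2, this yields

$$s=\sum_{j=1}^{q+1}\frac{c_j\phi_j}{b_j}C(b_j)\le\frac Yy\sum_{j=1}^{q+1}\frac{c_j\phi_j}{b_j}C_z(b_j)=LY\eta(\ell,\lambda,z).$$

Let $a^*$ be a threshold at which (7) is an equality, and let $u$ attain the infimum defining $H(Ya^*)$. Then $C(a^*)=\lambda\ell(u)+Ya^*/u>0$, so $v-\lambda x=LY\ge s/\eta$. ∎

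Let $\mathcal T$ consist of the triples $(s,v,x)$ of all tests, together with $(1,0,0)$ and $(0,1,1)$. The last two represent uncongested routes.

**Lemma 4 (From tests to networks).** *Suppose that finitely many triples in $\mathcal T$ and weights $w_h>0$ satisfy $\sum_hw_hs_h<\sum_hw_hv_h$. Let $w_\circ\ge0$ be the total weight of $(1,0,0)$. Then, within either type V or type H,*

$$\mathrm{PoA}_S\ge\frac{\sum_hw_hs_h}{\sum_hw_hx_h},\qquad \mathrm{PoA}_J\ge\frac{w_\circ}{\sum_hw_hx_h}.$$

*Proof.* The denominator is positive, since $v_h>0$ implies $x_h>0$. Take a large integer $N$ and build two copies of the following structure.

For each test $h$, create a directed cycle of $\lceil w_hN^2\rceil$ links with that test's delay function. On this cycle define two kinds of slots.

- For each $a$ with $m(a)>0$, we have $C(a)>0$. Put $n=\lfloor N/C(a)\rfloor$. Every path of $n$ consecutive links is a *home slot*, with footprint $a$ and mass $m(a)/n$.
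- Put $n^*=\lceil N/C(a^*)\rceil$. Every path of $n^*$ consecutive links is an *away slot*, with footprint $a^*$ and capacity $Lu/(a^*n^*)$.

For large $N$, these paths are nonempty and shorter than their cycles. A triple $(1,0,0)$ contributes a home slot of mass $w_hN$, and a triple $(0,1,1)$ contributes an away slot of capacity $w_hN$. Each of these two special slots stands for a private uncongested link of delay $N$.

In each copy, the total home mass is $N(\sum_hw_hs_h+o(1))$ and the total away capacity is $N(\sum_hw_hv_h+o(1))$. For large $N$, we can therefore distribute the home mass of each copy among the away slots of the other copy, within their capacities.

Each pair of slots that receives positive mass becomes a population. It has its own origin and destination, joined to the ends of its two slots by links of zero delay. No link enters an origin or leaves a destination, so the population has exactly two simple paths. These paths are disjoint. Their footprints can thus be realized either by two classes (type V) or by one class with link-dependent footprints (type H).

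Send everyone along the home path, with each link at a lane equilibrium. Every cycle link then has exactly the composition of its test. Home paths cost between $N-O(1)$ and $N$, while away paths cost at least $N$. This flow is an equilibrium, with

$$S=2N^2\Big(\sum_hw_hs_h+o(1)\Big),\qquad J\ge2N^2w_\circ.$$

Alternatively, send everyone along the away path and spread traffic evenly over the lanes. Each cycle link then carries at most $Lu/a^*$ commuters, at load at most $u$. Hence $J^*\le2N^2(\sum_hw_hx_h+o(1))$. Letting $N\to\infty$ proves both bounds. ∎

**Theorem 2 (Exact optimality).** *For every family $\mathcal L$ as in Section 2 and all $k,q,g\ge1$, every local policy has $\mathrm{PoA}_S\ge\rho$. A tiered policy attains equality.*

*Proof.* Suppose that a local policy has $\mathrm{PoA}_S=P<\infty$. Consider the convex cone in the plane generated by the points $(v-s,\;s-Px)$ with $(s,v,x)\in\mathcal T$. By Lemma 4, it does not meet the open positive quadrant. Separating the two sets gives $\sigma_1,\sigma_2\ge0$, not both zero, such that

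$$\sigma_1(v-s)+\sigma_2(s-Px)\le0\qquad\text{on }\mathcal T.$$

The triples $(1,0,0)$ and $(0,1,1)$ give $\sigma_2\le\sigma_1\le P\sigma_2$. So both numbers are positive, and we may take $\sigma_1=1$. Put $\lambda=P\sigma_2\ge1$. Every test then satisfies

$$v-\lambda x\le(1-\sigma_2)s.$$

Lemma 3 gives $B(\lambda)\le1-\sigma_2<1$, and hence $\rho\le\lambda/\sigma_2=P$.

If $\rho$ is finite, Theorem 1 with a minimizing $\lambda$ gives equality. If $\rho=\infty$, every policy has $\mathrm{PoA}_S=\infty$. ∎

**Remark 2 (Interpretation of Theorem 2).** The design problem ranges over all local policies and all networks. Theorem 2 reduces it to the quantity (6), which involves one link, one price and $q$ thresholds. The free lanes enter through Step 2 of Lemma 3, where they cap the cost that can be imposed on the vehicles that use the most space.

## 5 Design Problems with BPR Delays

From now on, $\mathcal L=\{\gamma\phi^\beta:\gamma>0\}$ for a fixed $\beta\ge1$. Set

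$$\xi=\beta(\beta+1)^{-(\beta+1)/\beta},\qquad M=q(\beta+1)+1.$$

For $\kappa>0$, let $\Gamma(\kappa)$ be the minimum of $\lambda/(1-\xi\kappa\lambda^{-1/\beta})$ over those $\lambda\ge1$ for which the denominator is positive. With $p=\lambda^{-1/\beta}$, its reciprocal is the maximum of $p^\beta-\xi\kappa p^{\beta+1}$ on $(0,1]$. The maximizer is $p=\min\{1,(\beta+1)^{1/\beta}/\kappa\}$, so

$$\Gamma(\kappa)=\begin{cases}1/(1-\xi\kappa),&\kappa\le(\beta+1)^{1/\beta},\\ \kappa^\beta,&\kappa\ge(\beta+1)^{1/\beta}.\end{cases}$$

### 5.1 Choosing the tolls and the number of toll lanes

**Theorem 3 (Closed form).** *With BPR delays of exponent $\beta$, the tiered policy does not depend on $\lambda$. The optimal value of $\mathrm{PoA}_S$ among local policies is $\rho=\Gamma(\kappa)$, where*

$$\kappa=\begin{cases}\dfrac{L}{q+g/k},&k\le g(\beta+1),\\[3mm] \dfrac{L(\beta+1)}{M}\left(\dfrac{k}{g(\beta+1)}\right)^{1/M},&k\ge g(\beta+1).\end{cases}\tag{8}$$

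*In addition, every local policy has $\mathrm{PoA}_J\ge(\xi\kappa)^\beta$.*

*Proof.* By (2), $H(y)=\ell(\phi)$ holds exactly when

$$y=\max_{u\ge0}u\big(\ell(\phi)-\lambda\ell(u)\big)=\xi\lambda^{-1/\beta}\phi\,\ell(\phi).\tag{9}$$

A tier vector therefore satisfies

$$\phi_j=\phi_1b_{j-1}^{1/(\beta+1)},\qquad H(ya)=a^{\beta/(\beta+1)}\ell(\phi_1).$$

Written in terms of $\phi_1$, conditions (3) and the tolls (4) do not involve $\lambda$.

Put $r_j=\phi_{j+1}/\phi_j\ge1$, so that $b_q=(r_1\cdots r_q)^{\beta+1}$. Substitution in (6) gives

$$\eta=\frac{\lambda^{1/\beta}}{\xi L}\left(\sum_{j=1}^q\frac1{r_j}+\frac gk(r_1\cdots r_q)^{\beta+1}\right).$$

For a fixed product, this is smallest when all $r_j$ equal a common value $r$. The function $q/r+gr^{M-1}/k$ is minimized on $[1,\infty)$ at

$$r=\max\Big\{1,\ \Big(\frac k{g(\beta+1)}\Big)^{1/M}\Big\},$$

and this value respects the constraint $b_q=r^{M-1}\le k$. Evaluating there gives

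$$\min_{r\ge1}\Big\{\frac qr+\frac{g\,r^{M-1}}k\Big\}=\frac L\kappa.\tag{10}$$

Hence $B(\lambda)=\xi\kappa\lambda^{-1/\beta}$ and $\rho=\Gamma(\kappa)$.

The last claim is trivial if $\xi\kappa\le1$. Otherwise take $1\le\lambda<(\xi\kappa)^\beta$, so that $B(\lambda)>1$. Lemma 3 provides a test with $s+\lambda x<v$. Apply Lemma 4 with weight $1$ on this test and weight $\lambda x$ on $(1,0,0)$. This gives $\mathrm{PoA}_J\ge\lambda$. ∎

**Remark 3 (How many toll lanes are needed).** For fixed $g$ and $\beta$, (8) gives $\kappa=\Theta(k^{1/M})$ uniformly in $q$. So a local policy can keep either price of anarchy bounded as $k\to\infty$ if and only if $q=\Omega(\log k)$. If $q/\log k\to\infty$ as well, then $\rho\to1/(1-\xi)$, the classical price of anarchy for identical vehicles [15].

We will use the following consequence of Jensen's inequality. On a link with $\ell(\phi)=\phi^\beta$, a mass $d$ of commuters with footprint $a$, however it is spread over the lanes, has total delay at least

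$$d\,(ad/L)^\beta.\tag{11}$$

**Remark 4 (Differentiation is necessary).** Suppose that a local policy charges the same toll to all footprints above $1$, or charges nothing. On a single link, let commuters choose between footprints $k$ and $a\in(1,k)$. Both cost the same, so it is an equilibrium for everyone to choose $k$. By (11), letting $a\downarrow1$ gives $\mathrm{PoA}_J\ge k^\beta$.

**Example 1.** Take occupancies $1$ and $4$ and headway ratio $0.5$, as in Example 1 of [1]. Write AV and HV for autonomous and human-driven, and HO and LO for high and low occupancy. The classes (AV,HO), (HV,HO), (AV,LO) and (HV,LO) have footprints $1,2,4,8$, so $k=8$.

With $q=g=\beta=1$, their tolls are about $0$, $0.41$, $1$ and $1.83$ times the congestion delay of the toll lane. The guarantee over all networks with $k=8$ is $\rho\approx2.12$, against at least $8$ without tolls. With $\beta=4$ and $g=1$, the untolled ratio can reach $4096$. One, two and three toll lanes give guarantees of about $10.6$, $4.19$ and $3.21$.

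### 5.2 Choosing tolls with full information

Theorem 2 concerns local policies and counts tolls as a cost. The next result shows that neither restriction affects the exponent of $k$.

**Theorem 4 (Full information does not improve the order).** *With BPR delays of exponent $\beta$, there are a type V network with one congestible link and a type H network with two congestible links that have the following property. For all nonnegative tolls on the toll lanes, every equilibrium satisfies*

$$J\ge\frac{k^{\beta/M}}{2(q+2)(2L)^{\beta+1}}\,J^*.$$

*Proof.* Let $r=k^{1/M}$, and take a link with delay $\phi^\beta$. Population $i=0,\dots,q$ has demand and footprint

$$d_i=r^{-\beta i},\qquad a_i=r^{(\beta+1)i},\tag{12}$$

so its effective demand is $r^i$. Populations $i<q$ have no other option. Population $q$ obtains footprint $a_q$ only by taking a detour of delay $1$. Without the detour, its footprint is $k=ra_q$. Sending population $q$ along the detour and placing each population $i$ in group $i+1$ shows that $J^*\le q+2$.

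At an equilibrium, nobody takes the detour and then uses the free lanes, because skipping the detour would be cheaper. So at least one of two cases occurs.

*Case 1: at least half of population $q$ has footprint $k$.* By (11),

$$J\ge\frac{d_q}2\Big(\frac{r^{q+1}}{2L}\Big)^\beta\ge\frac{r^\beta}{(2L)^{\beta+1}}.$$

*Case 2: at least half of population $q$ is on the toll lanes.* Some toll lane $j(q)$ then has load at least $r^q/(2L)$. For each $i<q$, choose a group $j(i)$ that carries at least the share $c_{j(i)}/L$ of population $i$. This group holds at least $d_i/L$ of these commuters and has load at least $r^i/L$.

There are $q+1$ populations and only $q$ toll lanes. So either two of the chosen groups coincide, or $j(i)$ is the free group for some $i<q$. The free group has the largest load, by Lemma 1. In both situations, some $i<q$ has $\phi_{j(i)}\ge r^{i+1}/(2L)$. Thus

$$J\ge\frac{d_i}L\Big(\frac{r^{i+1}}{2L}\Big)^\beta\ge\frac{r^\beta}{(2L)^{\beta+1}}.$$

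For type H, take two copies of the link, each with its own populations $0,\dots,q$, attached through private origins and destinations. Each population $q$ has footprint $k$ on its own link. It has footprint $a_q$ on the other link, which it reaches by the detour. Now $J^*\le2(q+2)$.

Consider the population $q$ whose own link has weakly faster free lanes. It never uses the free lanes of the other link. So Case 1 applies on its own link, or Case 2 applies on the other. ∎

### 5.3 Choosing access thresholds on rigid networks

On rigid networks, no commuter can change her footprint, and a simpler policy suffices. Let $K=k^{1/(q+1)}$. The *threshold policy* opens toll lane $j$ at no charge to footprints at most $K^j$ and closes it to all others. Equilibria exist by Kakutani's theorem, since all permitted choices have continuous costs.

**Theorem 5 (Optimal order on rigid networks).** *With BPR delays of exponent $\beta$, every equilibrium of the threshold policy on a rigid network satisfies*

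$$S=J\le L^\beta\,k^{\beta/((\beta+1)(q+1))}J^*.$$

*Conversely, there is a rigid network on which, for all nonnegative tolls, every equilibrium has $J\ge c\,k^{\beta/((\beta+1)(q+1))}J^*$. The constant $c>0$ depends only on $q,g,\beta$.*

*Proof.* Let $j(a)$ be the least $j\ge1$ with $a\le K^j$, and let $\omega(a)=a/K^{j(a)-1}\in[1,K]$. Footprint $a$ may use exactly the groups $j\ge j(a)$. On each congestible link, equilibrium loads are therefore nondecreasing in $j$, and $C(a)=\ell(\phi_{j(a)})$. Define

$$Z_e=\max_j\frac{\phi_{e,j}\,\ell_e(\phi_{e,j})}{K^{j-1}},\qquad Z=\sum_eZ_e.$$

On a link with $Z_e>0$, let $j$ be the smallest maximizer. Either $j=1$ or $\phi_{j-1}<\phi_j$, so group $j$ carries only footprints with $j(a)=j$. It follows that

$$\sum_a\omega(a)m_e(a)C_e(a)\ge Z_e.\tag{13}$$

For $\lambda\ge1$, put $y_e=\xi\lambda^{-1/\beta}Z_e$. By (9), $C_e(a)\le H_e(y_eK^{j(a)-1})$. Hence, for all $u>0$,

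$$C_e(a)\le H_e(y_ea),\qquad \omega(a)C_e(a)\le K\lambda\ell_e(u)+y_ea/u.\tag{14}$$

On a rigid network, the weight $\omega$ is constant for each population. We may therefore multiply each population's equilibrium inequality by its weight. Using (13) and the second part of (14), and summing as in Lemma 2, we obtain

$$Z\le\sum_{e,j,a}\omega(a)f^*_{e,j}(a)\big(t_e+C_e(a)\big)\le K\lambda J^*+\xi\lambda^{-1/\beta}LZ.$$

Optimizing over $\lambda$ gives $Z\le\Gamma(L)KJ^*=L^\beta KJ^*$, since $L\ge2\ge(\beta+1)^{1/\beta}$.

The unweighted equilibrium inequality, the first part of (14) and Lemma 2 now give, for every $\lambda\ge1$,

$$J\le\big(\lambda+\xi\lambda^{-1/\beta}L^{\beta+1}K\big)J^*.$$

The choice $\lambda=L^\beta K^{\beta/(\beta+1)}/(\beta+1)\ge1$ makes the bracket equal to $L^\beta K^{\beta/(\beta+1)}$.

For the converse, put $r=k^{1/((\beta+1)(q+1))}$. Use the populations (12) for $i=0,\dots,q+1$, with fixed footprints, on one link with delay $\phi^\beta$. The last population also has an uncongested bypass of delay $((q+3)r^{q+1})^\beta$. Sending it there and separating the others gives $J^*\le q+1+(q+3)^\beta$.

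The bypass is always slower than the free lanes, so nobody takes it at an equilibrium. For each $i$, choose a group that carries at least its proportional share of population $i$, as in Theorem 4. Among the $q+2$ populations, two with indices $i<i'$ have the same group. Hence

$$J\ge\frac{d_i}L\Big(\frac{r^{i+1}}L\Big)^\beta=\frac{r^\beta}{L^{\beta+1}}.\qquad∎$$

**Remark 5 (High-occupancy lane or autonomy lane).** For the four classes of [1], the footprints of (HV,HO) and (AV,LO) have product $k$. With one toll lane, the threshold $\sqrt k$ lies between them. The threshold policy is thus a high-occupancy lane if (HV,HO) has the larger mobility degree, and an autonomy lane if (AV,LO) does.

Rigidity matters here. Given a choice between footprints $1$ and $K$, the argument of Remark 4 shows that the threshold policy can lose a factor of $k^{\beta/(q+1)}$. This is of larger order than the guarantee of tiered tolls.

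## 6 Resilience to Toll Violations

Let $q=1$, with BPR delays. The tiered toll then takes the form

$$\tau(a)=\big(a^{\beta/(\beta+1)}-1\big)\,\ell(\phi_1).\tag{15}$$

In this section we apply (15) as feedback on the current congestion delay of the toll lane, so the operator need not measure the composition.

Following [1], a *violator* always rides the toll lane and pays nothing. Violators choose options that minimize their delay, and honest commuters behave as in Definition 2. The total cost $S$ counts all delay and the tolls actually paid. Costs are continuous in the flows, so equilibria exist.

**Theorem 6 (Order-optimal resilience).** *Let $q=1$, let delays be BPR with exponent $\beta$, and let $\kappa$ be given by (8). Suppose that at most a fraction $\alpha\in[0,1]$ of each population violates.*

*a) Under the toll (15), every equilibrium of every network satisfies $S\le\Gamma(\kappa+\alpha Lk)\,J^*$.*

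*b) There is a type V network with a fraction $\alpha$ of violators on which, for all nonnegative tolls, every equilibrium satisfies $J\ge\frac14(\alpha k/2)^\beta J^*$.*

*Proof.* a) Let $\pi_i$ be the least cost of an option of population $i$ when link $e$ costs $t_e+a^{\beta/(\beta+1)}\ell_e(\phi_{e,1})$. Put $\Pi=\sum_id_i\pi_i$. Every member of population $i$ can achieve cost at most $\pi_i$ by riding the toll lanes. So $S\le\Pi$, and the violators' total cost is at most $\alpha\Pi$. By (9) and Lemma 2,

$$\Pi\le\lambda J^*+\xi\lambda^{-1/\beta}\sum_eL\,\phi_{e,1}\ell_e(\phi_{e,1}).\tag{16}$$

Fix a link with $A=\phi_1\ell(\phi_1)>0$. Let $S^{\rm h}$ and $S^{\rm v}$ be the costs of honest commuters and of violators on it, excluding free-flow time. Let $\delta$ be the violators' share of the load $\phi_1$. Footprints are at most $k$, so $S^{\rm v}\ge\delta A/k$.

Suppose that $\delta<1$, and put $r=\phi_2/\phi_1$. An honest commuter on the toll lane has $a^{1/(\beta+1)}\le r$, so $r\ge1$. Her cost per unit of effective flow is $a^{-1/(\beta+1)}\ell(\phi_1)\ge\ell(\phi_1)/r$. On the free lanes, the cost per unit of effective flow is at least $\ell(\phi_2)/k$. By (10),

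$$S^{\rm h}\ge A\Big(\frac{1-\delta}r+\frac{g\,r^{\beta+1}}k\Big)\ge(1-\delta)\frac{LA}\kappa.$$

The resulting bound on $S^{\rm h}$ also holds trivially when $\delta=1$. Thus $LA\le\kappa S^{\rm h}+LkS^{\rm v}$ on every link, and (16) becomes

$$\Pi\le\lambda J^*+\xi\lambda^{-1/\beta}(\kappa+\alpha Lk)\,\Pi.$$

Optimizing over $\lambda$ proves a).

b) Take unit demand on a link with delay $\phi^\beta$. Commuters choose either footprint $k$, or footprint $1$ with a detour of delay $L^{-\beta}$. Then $J^*\le2L^{-\beta}$.

Violators and users of the free lanes gain nothing from the detour, so they all have footprint $k$. In particular, $\phi_1\ge\alpha k$. If at least half of the commuters are on the toll lane, then $J\ge\frac12(\alpha k)^\beta$. Otherwise $J\ge\frac12(k/(2g))^\beta$. Each bound implies b). ∎

**Remark 6 (Interpretation of Theorem 6).** For fixed $g$ and $\beta$, Theorems 4 and 6 show that the best possible worst-case ratio is $\Theta\big((k^{1/(\beta+2)}+\alpha k)^\beta\big)$. The toll (15) attains this order for all $\alpha$ at once, and at $\alpha=0$ it has the guarantee $\rho$. As $k\to\infty$, violations leave the order unchanged exactly when $\alpha=O(k^{-(\beta+1)/(\beta+2)})$.

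## 7 Conclusions and Future Work

We determined the best guarantee on delay plus tolls that a local toll lane policy can give on arbitrary networks, and constructed a policy that attains it. For BPR delays, the results have two implications for worst-case design.

- **Lanes matter more than information.** One toll lane changes the exponent of $k$ from $\beta$ to $\beta/(\beta+2)$, and each further toll lane lowers it again. Full knowledge of the network does not change it.
- **Differentiated tolls matter when footprints respond to choices.** On rigid networks, access thresholds already attain the optimal order. With carpool choice or link-dependent headways, tiered tolls attain the optimal order, while those thresholds and uniform tolls do not.

Exact optimality is proved for delay plus tolls. For delay alone, we have matched the bounds only for BPR delays and only up to constant factors, so the exact constant remains open. Lanes with different delay functions, heterogeneous values of time, headways that depend on the preceding vehicle, and convergence to equilibrium are also left for future work.
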